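\documentclass[leqno,a4paper,twoside]{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\begin{document}

\title{An Elementary Proof of Solvability for the Null-Controllability Riccati
Equation of Finite-Mode Markov Switch Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\footnotesize \textbf{Abstract}}
\end{center}

{\footnotesize We give a short, self-contained proof of Goreac's existence and
uniqueness theorem for the backward stochastic Riccati equation attached to
linear Markov switch systems. The modes are finitely many, the coefficients
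depend on the current mode, and solutions are sought among positive
semi-definite processes. First, we rewrite the generator so that the jump
unknown enters only through a term of known sign. Second, we note that an
inequality satisfied by an adapted process when no further jump occurs is
satisfied almost surely. Existence then comes from one finite system of
ordinary differential equations, and uniqueness from a pathwise estimate. The
original bound on the number of jumps is not needed, and no moment condition
is imposed on solutions.\newline}

\begin{center}
{\footnotesize \textbf{R\'{e}sum\'{e}}}
\end{center}

{\footnotesize Nous donnons une preuve courte et autonome du th\'{e}or\`{e}me
d'existence et d'unicit\'{e} de Goreac pour l'\'{e}quation de Riccati
stochastique r\'{e}trograde associ\'{e}e aux syst\`{e}mes lin\'{e}aires \`{a}
commutation markovienne. Les modes sont en nombre fini, les coefficients
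d\'{e}pendent du mode courant et les solutions sont cherch\'{e}es parmi les
processus semi-d\'{e}finis positifs. L'existence provient d'un seul
syst\`{e}me fini d'\'{e}quations diff\'{e}rentielles ordinaires, et
l'unicit\'{e} d'une estimation le long des trajectoires qui ne sautent plus.
Aucune borne sur le nombre de sauts ni aucune condition de moment n'est
requise.}

\section{Introduction}

This note concerns the backward stochastic Riccati equation used to test exact
null-controllability of linear switch systems. In such a system, a pure jump
Markov process $\Gamma$ selects the coefficients of a controlled linear
equation, and each switch acts multiplicatively on the state. The Riccati
equation, (\ref{Ric}) below, has two matrix-valued unknowns $K$ and $H$. Its
generator contains quadratic terms and the inverse of $\varepsilon I+K+H$, so
the Lipschitz theory of backward equations does not apply directly.

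The solvability question was raised by Goreac and Martinez \cite[Remark 4]{GM}.
Goreac \cite[Theorem 7]{G16} answered it for finitely many modes and a process
$\Gamma$ that stops after a fixed number $M$ of jumps. His proof adapts the
structure theory of Confortola, Fuhrman and Jacod \cite{CFJ}, in which adapted
and predictable processes are represented by deterministic functions of the
jump history. The equation becomes a family of Riccati differential equations
indexed by histories. Each is put in the standard form of linear-quadratic
control and solved by \cite[Chapter 6, Corollary 2.10]{YZ}, in descending order
of the number of jumps. The same scheme is used in \cite{G18} for a related
equation with predictable coefficients.

Other approaches to Riccati equations with jumps start from a control problem.
For Brownian and Poisson noise and random coefficients, solutions are built in
\cite{ZDM} and \cite{DWXZ} from the value function, through dynamic programming
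and the Doob--Meyer decomposition. Coupled Riccati differential equations in
which the control acts on the jumps of a Markov chain are solved in
\cite{WLXZ} under uniform convexity of the cost. For an equation with jumps
arising in optimal liquidation, uniqueness among nonnegative solutions is
proved in \cite{FRSX}.

Our aim is to prove Goreac's theorem without the structure theory, without
results from linear-quadratic control and without induction on the jumps. We
use the Cauchy--Lipschitz theorem, Gronwall's inequality and two basic
properties of Markov chains. The proof rests on two observations.

\begin{itemize}
\item After a square is regrouped, $H$ enters the generator only through a term
of known sign. Between jumps, the trace of $K$ therefore satisfies a linear
differential inequality that does not involve $H$.

\item At any time, the chain has a positive conditional probability of not
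jumping again before the horizon. An inequality for the current value of an
adapted process need only be checked on that event, where the backward equation
is an ordinary one.
\end{itemize}

The argument works for every time-homogeneous Markov chain on a finite set, with
mode-dependent coefficients. It gives uniqueness among all positive
semi-definite solutions, with no moment condition and no bound on the number of
jumps. Goreac's theorem is the case of the chain formed by the jump counter and
the mode.

Several ingredients are borrowed. Positivity of the probability of not jumping
is Assumption (A$_{2}$) of \cite{CFJ}, where it supports the reduction to
differential equations. The fact that the jumps of $K$ determine $H$ is noted
after formula (2.16) there. Looking for a solution as a function of time and
mode is standard; see \cite{CS}. Proving positivity by reading a Riccati
equation as a Lyapunov equation is classical \cite{W,DE}, and the expansion we
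use for this is essentially the one in Step 2 of the proof in \cite{G16}. The
exponential weight in the uniqueness step is Bielecki's \cite{Bi}. Our
contribution is to combine the two observations above so that they replace the
reduction and the control theory.

Section \ref{SecModel} describes the model and the equation, and Section
\ref{SecPrelim} proves one lemma for each observation. Existence and uniqueness
are established in Section \ref{SecMain}. Section \ref{SecStopped} specializes
the result to the setting of \cite{G16}.

\section{Model and Preliminaries}

\subsection{The Model\label{SecModel}}

Fix $T>0$, $\varepsilon>0$ and a finite set $E$. Let $\Gamma$ be a
right-continuous Markov chain on $E$, started at $\gamma_{0}$, with jump rates
$\nu(\gamma,\theta)\geq0$, where $\nu(\gamma,\gamma)=0$. Put
$\lambda(\gamma):=\sum_{\theta}\nu(\gamma,\theta)$. Absorbing modes are allowed.
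We write $(\mathcal{F}_{t})$ for the natural filtration, $T_{1},T_{2},\ldots$
for the jump times, and
\[
q:=\sum_{n:\,T_{n}\leq T}\delta_{(T_{n},\Gamma_{T_{n}})},\qquad
\widehat{q}(dt,\{\theta\}):=\nu(\Gamma_{t-},\theta)\,dt
\]
for the jump measure on $(0,T]\times E$ and its compensator. Let
\[
\Omega_{t}:=\{\Gamma\text{ has no jump in }(t,T]\}.
\]
We need only the following two standard facts (see, e.g., \cite{Br}). For
$t\in[0,T]$ and every predictable function $\psi\geq0$ on
$\Omega\times[0,T]\times E$,
\begin{gather}
\mathbb{P}(\Omega_{t}\mid\mathcal{F}_{t})=e^{-\lambda(\Gamma_{t})(T-t)}>0,
\label{NoJump}\\
\mathbb{E}\int_{0}^{T}\!\!\int_{E}\psi\,dq
=\mathbb{E}\int_{0}^{T}\!\!\int_{E}\psi\,d\widehat{q}.\label{Comp}
\end{gather}
A property of $(\omega,t,\theta)$ holds \emph{$\widehat{q}$-a.e.} if, almost
surely, it holds for Lebesgue-almost every $t$ and every $\theta$ with
$\nu(\Gamma_{t-},\theta)>0$.

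The symmetric $N\times N$ matrices form the space $\mathcal{S}^{N}$, and
$\mathcal{S}_{+}^{N}$ is the positive semi-definite cone. A star denotes
transposition and $|\cdot|$ the Frobenius norm, so that $|k|\leq\tr k$ for
$k\geq0$. The data are matrices
$A(\gamma),C(\gamma,\theta)\in\mathbb{R}^{N\times N}$ and
$\mathcal{B}(\gamma)\in\mathcal{S}_{+}^{N}$. The equation of \cite{G16} is
\begin{equation}
\left\{
\begin{aligned}
dK_{t}={}&\big[K_{t}A^{\ast}(\Gamma_{t})+A(\Gamma_{t})K_{t}
-\mathcal{B}(\Gamma_{t})\big]dt+\int_{E}H_{t}(\theta)\,q(dt,d\theta)\\
&+\int_{E}\big[f_{t}^{\ast}(\theta)g_{t}(\theta)f_{t}(\theta)-H_{t}(\theta)\big]
\,\widehat{q}(dt,d\theta),\\
K_{T}={}&0,
\end{aligned}
\right.\label{Ric}
\end{equation}
where
\[
f_{t}(\theta):=C(\Gamma_{t-},\theta)K_{t-}-H_{t}(\theta),\qquad
g_{t}(\theta):=\big(\varepsilon I+K_{t-}+H_{t}(\theta)\big)^{-1}.
\]
Since $\widehat{q}$ is absolutely continuous in time, the left limits may be
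dropped in these two expressions without changing the equation.

\begin{definition}
A solution of (\ref{Ric}) consists of an adapted c\`{a}dl\`{a}g
$\mathcal{S}_{+}^{N}$-valued process $K$ and a predictable
$\mathcal{S}^{N}$-valued function $H$ such that
$\varepsilon I+K_{t-}+H_{t}(\theta)>0$ $\widehat{q}$-a.e. and, almost surely,
the integrals in (\ref{Ric}) exist and (\ref{Ric}) holds on $[0,T]$. Two
solutions are identified if their first components are indistinguishable and
their second components agree $\widehat{q}$-a.e.
\end{definition}

The first component of a solution is automatically continuous outside the jump
times of $\Gamma$.

\subsection{Technical Preliminaries\label{SecPrelim}}

We start by regrouping the generator. Set $D:=I+C$ and $W:=DK+\varepsilon I$,
omitting the arguments. Then $f=W-g^{-1}$, so
\[
f^{\ast}gf-H=W^{\ast}gW-W-W^{\ast}+g^{-1}-H
=W^{\ast}gW-CK-KC^{\ast}-K-\varepsilon I.
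\]
Hence (\ref{Ric}) can be written as
\begin{equation}
dK_{t}=-F(\Gamma_{t},K_{t},g_{t})\,dt+\int_{E}H_{t}(\theta)\,q(dt,d\theta),
\qquad K_{T}=0.\label{Ric2}
\end{equation}
Here, for $k\in\mathcal{S}^{N}$ and a family $g=(g(\theta))_{\theta\in E}$ in
$\mathcal{S}^{N}$,
\begin{equation}
\begin{aligned}
F(\gamma,k,g):={}&\mathcal{B}(\gamma)+\varepsilon\lambda(\gamma)I
+\mathcal{A}(\gamma)k+k\mathcal{A}^{\ast}(\gamma)\\
&-\sum_{\theta}\nu(\gamma,\theta)\big(D(\gamma,\theta)k+\varepsilon I\big)^{\ast}
g(\theta)\big(D(\gamma,\theta)k+\varepsilon I\big),
\end{aligned}\label{DefF}
\end{equation}
with
$\mathcal{A}(\gamma):=\sum_{\theta}\nu(\gamma,\theta)
\big(C(\gamma,\theta)+\frac{1}{2}I\big)-A(\gamma)$.
Modes $\theta$ with $\nu(\gamma,\theta)=0$ play no role in $F(\gamma,\cdot,\cdot)$
and are ignored in the next lemma. We put
\[
c:=\max_{\gamma\in E}\max\big\{\tr\mathcal{B}(\gamma)+\varepsilon\lambda(\gamma)N,
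\ 2|\mathcal{A}(\gamma)|\big\}.
\]

\begin{lemma}
\label{LemODE}Let $\gamma\in E$ and $t\leq T$. Let
$k:[t,T]\rightarrow\mathcal{S}^{N}$ be absolutely continuous, with $k(T)=0$ and
$-\dot{k}(s)=F(\gamma,k(s),g_{s})$ for almost every $s$, where
$g_{s}(\theta)\geq0$.\newline
(i) If $g$ is continuous in $s$ and $g_{s}(\theta)\leq\varepsilon^{-1}I$, then
$k\geq0$ on $[t,T]$.\newline
(ii) If $k\geq0$ on $[t,T]$, then $\tr k(t)\leq e^{c(T-t)}-1$.
\end{lemma}

\begin{proof}
(i) Expanding the product in (\ref{DefF}) gives $-\dot{k}=Gk+kG^{\ast}+S$, where
\[
G:=\mathcal{A}-\sum_{\theta}\nu\,\big(\varepsilon I+\tfrac{1}{2}kD^{\ast}\big)gD,
\qquad
S:=\mathcal{B}+\varepsilon\sum_{\theta}\nu\,(I-\varepsilon g)\geq0.
\]
The function $G$ is continuous. Let $U$ be the invertible solution of
$\dot{U}=UG$, $U(T)=I$. Then $\frac{d}{ds}(UkU^{\ast})=-USU^{\ast}\leq0$ and
$UkU^{\ast}$ vanishes at $T$. Thus $UkU^{\ast}\geq0$, and so $k\geq0$.

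(ii) The sum subtracted in (\ref{DefF}) is positive semi-definite, and
$\tr(\mathcal{A}k+k\mathcal{A}^{\ast})\leq2|\mathcal{A}|\tr k$. Therefore
$-\frac{d}{ds}(1+\tr k)\leq c\,(1+\tr k)$, and Gronwall's inequality applies.
\end{proof}

\medskip
The second lemma extends an inequality from the paths that no longer jump to all
paths, and then to all possible post-jump values.

\begin{lemma}
\label{LemTransfer}Let $X$ be an adapted c\`{a}dl\`{a}g process and $Z$ a
predictable function, both $\mathcal{S}^{N}$-valued, such that
$X_{T_{n}}=Z_{T_{n}}(\Gamma_{T_{n}})$ a.s. on $\{T_{n}\leq T\}$ for every $n$.
Let $\varphi:[0,T]\times\mathcal{S}^{N}\rightarrow\mathbb{R}$ be continuous.
Assume that, for each $t\in[0,T]$, one has $\varphi(t,X_{t})\leq0$ a.s. on
$\Omega_{t}$. Then
\[
\text{a.s., }\varphi(t,X_{t})\leq0\text{ for all }t\in[0,T],
\qquad\text{and}\qquad
\varphi(t,Z_{t}(\theta))\leq0\quad\widehat{q}\text{-a.e.}
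\]
\end{lemma}

\begin{proof}
The event $\{\varphi(t,X_{t})>0\}$ belongs to $\mathcal{F}_{t}$ and its
intersection with $\Omega_{t}$ is null. By (\ref{NoJump}), it is itself null.
Using this for rational $t$ and for $t=T$, we get the first claim by right
continuity. In particular, the predictable function
$\psi:=1_{\{\varphi(t,Z_{t}(\theta))>0\}}$ vanishes a.s. at every atom of $q$.
By (\ref{Comp}), it vanishes $\widehat{q}$-a.e.
\end{proof}

\section{Solvability of the Backward Stochastic Riccati Equation}

\subsection{Existence and Uniqueness\label{SecMain}}

\begin{theorem}
\label{ThMain}Let $\Gamma$ be a time-homogeneous Markov chain on a finite set
$E$, and let the coefficients $A$, $C$ and $\mathcal{B}\geq0$ be as in Section
\ref{SecModel}. For all $\varepsilon>0$ and $T>0$, equation (\ref{Ric}) has
exactly one solution $(K,H)$ with $K$ positive semi-definite. It is given by
\begin{equation}
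K_{t}=k_{\Gamma_{t}}(t),\qquad
H_{t}(\theta)=k_{\theta}(t)-k_{\Gamma_{t-}}(t),\label{Markov}
\end{equation}
for deterministic $C^{1}$ functions
$k_{\gamma}:[0,T]\rightarrow\mathcal{S}_{+}^{N}$, $\gamma\in E$.
\end{theorem}

\begin{proof}
\underline{Step 1 (existence).} Let $k^{+}$ denote the projection of
$k\in\mathcal{S}^{N}$ onto the closed convex cone $\mathcal{S}_{+}^{N}$. This
map is $1$-Lipschitz, so the finite system
\begin{equation}
-\dot{k}_{\gamma}=F\Big(\gamma,k_{\gamma},
\big((\varepsilon I+k_{\theta}^{+})^{-1}\big)_{\theta\in E}\Big),
\qquad k_{\gamma}(T)=0,\qquad\gamma\in E,\label{ODE}
\end{equation}
has a locally Lipschitz right-hand side on $(\mathcal{S}^{N})^{E}$. Consider its
maximal solution backward from $T$. Since
$0\leq(\varepsilon I+k_{\theta}^{+})^{-1}\leq\varepsilon^{-1}I$, Lemma
\ref{LemODE} gives $k_{\gamma}(t)\geq0$ and then
$\tr k_{\gamma}(t)\leq e^{c(T-t)}-1$, as long as the solution exists. Hence it
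exists on $[0,T]$, and $k_{\theta}^{+}=k_{\theta}$.

Define $(K,H)$ by (\ref{Markov}). Then $K$ is adapted, c\`{a}dl\`{a}g and
positive semi-definite, $H$ is predictable, and
$K_{t-}+H_{t}(\theta)=k_{\theta}(t)\geq0$. The jump of $K$ at $T_{n}$ is
$H_{T_{n}}(\Gamma_{T_{n}})$, and between jumps (\ref{ODE}) reads
$-\dot{K}_{t}=F(\Gamma_{t},K_{t},g_{t})$. This is (\ref{Ric2}).

\medskip
\underline{Step 2 (every solution is bounded).} Let $(K,H)$ be any solution and
set $L_{t}(\theta):=K_{t-}+H_{t}(\theta)$. This function is predictable and, by
(\ref{Ric2}), $K_{T_{n}}=L_{T_{n}}(\Gamma_{T_{n}})$. Fix $t\in[0,T]$. Almost
surely on $\Omega_{t}$, equation (\ref{Ric2}) reduces to
\begin{equation}
K_{r}=\int_{r}^{T}F\Big(\Gamma_{t},K_{s},
\big((\varepsilon I+L_{s}(\theta))^{-1}\big)_{\theta}\Big)\,ds,
\qquad t\leq r\leq T.\label{Path}
\end{equation}
By Lemma \ref{LemODE}(ii), on this event $K_{t}$ lies in the compact convex set
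\[
\Sigma:=\{k\in\mathcal{S}_{+}^{N}:\tr k\leq e^{cT}-1\}.
\]
Apply Lemma \ref{LemTransfer} to $(K,L)$ with $\varphi(t,x)=\dist(x,\Sigma)$.
It shows that a.s. $K_{t}\in\Sigma$ for all $t$, and that
$L_{t}(\theta)\in\Sigma$ $\widehat{q}$-a.e.

\medskip
\underline{Step 3 (uniqueness).} For each $\gamma$, the map
$(k,l)\mapsto F(\gamma,k,((\varepsilon I+l_{\theta})^{-1})_{\theta})$ is smooth
near $\Sigma\times\Sigma^{E}$. It is therefore Lipschitz on that set, for the
maximum of the norms of $k$ and of those $l_{\theta}$ with
$\nu(\gamma,\theta)>0$. Let $\kappa>0$ be a Lipschitz constant valid for all
$\gamma$.

Take two solutions $(K,H)$ and $(K',H')$, and put $X:=K-K'$ and $Z:=L-L'$. By
Step 2,
\[
a:=\esssup_{\omega}\ \sup_{0\leq t\leq T}e^{-2\kappa(T-t)}|X_{t}|<\infty.
\]
Lemma \ref{LemTransfer}, with $\varphi(t,x)=|x|-ae^{2\kappa(T-t)}$, yields
\begin{equation}
|Z_{t}(\theta)|\leq ae^{2\kappa(T-t)}\quad\widehat{q}\text{-a.e.}\label{Zbound}
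\end{equation}
Subtracting the two equations (\ref{Path}), we obtain, for each $t$ and a.s. on
$\Omega_{t}$,
\[
|X_{t}|\leq\kappa\int_{t}^{T}ae^{2\kappa(T-s)}ds\leq\frac{a}{2}\,e^{2\kappa(T-t)}.
\]
By Lemma \ref{LemTransfer}, this bound holds a.s. for all $t$. Thus $a\leq a/2$,
that is, $a=0$ and $K=K'$. Now (\ref{Zbound}) gives $H=H'$ $\widehat{q}$-a.e.
\end{proof}

\subsection{Application: Mode Processes Stopped After $M$ Jumps\label{SecStopped}}

In \cite{G16}, the mode leaves $\gamma$ for $\theta$ at rate
$\lambda(\gamma)Q(\gamma,\{\theta\})$, where $Q$ is a transition matrix on the
finite set $E$ with zero diagonal, until it has jumped $M$ times. It then stays
put. If $n_{t}$ denotes the number of jumps up to time $t$, the compensator on
$(0,T]\times E$ is
\[
\widehat{q}(dt,d\theta)
=1_{\{n_{t-}<M\}}\,\lambda(\Gamma_{t-})Q(\Gamma_{t-},d\theta)\,dt.
\]

\begin{corollary}[{\cite[Theorem 7]{G16}}]
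\label{CorG}Let $E$ be finite and let $\Gamma$ be stopped after $M\geq1$ jumps,
as above. For all $\varepsilon>0$ and $T>0$, equation (\ref{Ric}) has a unique
solution $(K,H)$, where $K$ is $\mathcal{S}_{+}^{N}$-valued, c\`{a}dl\`{a}g and
continuous outside the jump times, and $H$ is $\mathcal{S}^{N}$-valued and
predictable. The same holds if $A$, $C$ and $\mathcal{B}\geq0$ depend on the
number of past jumps as well as on the mode.
\end{corollary}

\begin{proof}
The pair $(n_{t},\Gamma_{t})$ is a time-homogeneous Markov chain on the finite
set $\{0,\ldots,M\}\times E$. It moves from $(n,\gamma)$ to $(n+1,\theta)$ at
rate $\lambda(\gamma)Q(\gamma,\{\theta\})$ when $n<M$, and all other rates are
zero. It has the same jump times and the same filtration as $\Gamma$. The
predictable relabelling $\theta\leftrightarrow(n_{t-}+1,\theta)$ of the marks
identifies the two jump measures and the two compensators, hence also the two
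equations (\ref{Ric}) and their solutions. Theorem \ref{ThMain} applies. On
$\{n_{t-}=M\}$, which carries no mass for $\widehat{q}$, one takes $H_{t}=0$.
\end{proof}

\begin{remark}
The differential system in the proof of \cite[Theorem 7]{G16} sets $K=0$ after
the $M$-th jump. This amounts to switching off the coefficients at that time, a
convention made explicit in \cite[Remark 2.3]{G18}. The last sentence of
Corollary \ref{CorG} covers the equation both with and without this convention.
\end{remark}

\begin{remark}
The matrix $K_{0}$ that enters the null-controllability criterion of
\cite[Corollary 9]{G16} is $k_{(0,\gamma_{0})}(0)$. It is obtained from the
single system (\ref{ODE}) on $\{0,\ldots,M\}\times E$, with no dependence on
past jump times. This is where the existence proof uses the Markovian form of
the coefficients. We make no claim for general predictable coefficients such as
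those of \cite{G18,ZDM,DWXZ}.
\end{remark}

\end{document}
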